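# Signed Diverse Multiplex Networks: The Minimax Value of Edge Signs for Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky (2024) introduced a multiplex network whose layers are signed generalized random dot product graphs, and gave numerical evidence that edge signs improve the clustering of layers. We determine the size of this improvement in the minimax sense.

The network has $n$ nodes and $L$ layers with average degree of order $d$, divided into a fixed number $M$ of balanced groups. Latent positions are uniform on the unit sphere of $\mathbb R^K$, and the loading matrices are unknown and well conditioned. We assume $2\le K\le n^{1/12}$ and $4M\le L\le n/(K+\log n)$.

Without signs, the threshold degree for consistent clustering is of order $K/L$. With signs, it is of order $\min\{K^{1/2}L^{-1/4},\,K/L\}$. There are no logarithmic gaps. Thus deleting the signs squares the threshold when $L$ is bounded, and changes it by at most a constant factor when $L\ge K^{2/3}$. The rate $K^{1/2}L^{-1/4}$ is attained in polynomial time by counting signed four-cycles, and the rate $K/L$ by exhaustive search. Between the two thresholds, signed layers can be clustered although their subspaces cannot be estimated.

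## I. Introduction

### A. The DIMPLE-SGRDPG network

Networks built from correlations, such as brain networks, have positive and negative edges. Pensky [14] models a collection of such networks by the DIverse MultiPLEx Signed Generalized Random Dot Product Graph (**DIMPLE-SGRDPG**).

There are $L$ undirected layers on the same $n$ nodes, and an unknown function $s:[L]\to[M]$ assigns them to groups. Group $m$ has latent positions $X^{(m)}\in\mathbb R^{n\times K}$, and layer $l$ has its own symmetric loading matrix $B^{(l)}$. For a sparsity factor $\rho\in(0,1]$, put
$$P^{(l)}=\rho\,X^{(m)}B^{(l)}(X^{(m)})^T,\qquad m=s(l). \tag{1}$$
Given these matrices, the entries $A^{(l)}(i,j)$, $i<j$, $l\in[L]$, of the adjacency tensor $\mathbf A$ are independent. Each equals $\operatorname{sign}P^{(l)}(i,j)$ with probability $|P^{(l)}(i,j)|$, and is zero otherwise. The main task is to recover $s$.

### B. The value of the signs

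In applications, $\mathbf A$ is often replaced by the tensor $|\mathbf A|$ of absolute values. One of the two main messages of [14] is that this harms clustering. It is supported by running the same algorithm on both tensors. That comparison leaves open whether information is lost, or whether $|\mathbf A|$ merely calls for another algorithm.

We answer this question for spherical latent positions, the first simulation design of [14]. The answer depends on how $L$ compares with $K$, so the dependence on the dimension has to be tracked.

### C. Existing results and technical challenges

Improving on [16], the paper [14] obtains perfect clustering when $n\rho/(KM^2\log n)\to\infty$, by estimating the subspace of every layer. Its sequel [15] pools the layers and requires $n\rho\sqrt L$ and $n\rho\min(n,L)$ to exceed powers of $\log n$. Both papers take latent positions in the unit ball with covariance eigenvalues bounded below, which bounds $K$ by a constant. Neither derives a lower bound.

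For block models, statistical and computational thresholds for community detection are found in [9], and optimal layer clustering errors in [10]. Optimal estimation of a common subspace under subgaussian noise is studied in [1]. These works do not compare $\mathbf A$ with $|\mathbf A|$.

The closest work in growing dimension tests one geometric graph against an Erdős–Rényi graph. Centered triangle counts were introduced for this purpose in [4]. Mao, Wu and Xu [11] showed that, for smooth kernels, geometry can be detectable when positions cannot be estimated. See [7] for general kernels and for an account of Luo's examples, in which quadrilaterals succeed and triangles fail. Cycles are used to compare two networks in [8]. The link between short cycles and a truncated second moment is familiar from sparse block models [3], [13].

Our lower bound faces two further difficulties. The kernel $|x^TBy|$ is nonsmooth and has infinite rank, yet its second moment must be controlled up to degree $cK/L$ with no logarithmic loss. Also, in the relevant range our bound on the divergence of a group of layers from pure noise is unbounded. We must evaluate it to the correct order and then extract the share of a single layer.

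### D. Our contributions

Under Assumptions A1–A4 below, we prove the following.

1. The minimax threshold degrees for clustering with and without signs are
$$d_{\pm}=\min\Big\{\frac{K^{1/2}}{L^{1/4}},\frac KL\Big\},\qquad d_{\rm abs}=\frac KL. \tag{2}$$
Signs are therefore worth a factor of order $\max\{1,K^{1/2}L^{-3/4}\}$ in the number of edges. To our knowledge, this is the first result that quantifies their advantage over all unsigned procedures.
2. When $dL\le cK$, the minimax error with signs is $\exp\{-\Theta(d^4L/K^2)\}$, up to constant factors and an additive $O(n^{-1/3})$. A polynomial-time algorithm attains it.
3. When $dL\ge CK$, perfect clustering is possible even without signs, by exhaustive search.
4. When $dL=o(K)$ and $K\to\infty$, every subspace estimator is asymptotically orthogonal to the truth. Hence optimal clustering of few layers cannot rest on accurate subspace estimates.

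### E. Notations and organization of the paper

Positive constants $c,C,c_0,C_0,\dots$ depend only on $M$ and on the constant $\kappa$ in A3. The values of $c$ and $C$ may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. The rows of $X,Y$, written as columns, are $x_i,y_i$. The set of $n\times K$ matrices with orthonormal columns is $\mathcal O_{n,K}$, and KL is the Kullback–Leibler divergence.

Section II gives the assumptions and algorithms, and Section III the upper and lower bounds. All proofs are in the Appendix.

## II. Clustering techniques

### A. Generation and assumptions

Fix $M\ge2$ and $\kappa\in(0,1]$. The parameters $K\ge2$, $L$ and $\rho$ are known and may depend on $n\ge4$. Assumptions A1–A3 hold throughout, while A4 is used only where stated.

**A1.** $L\ge4M$, and every group contains at least $L/(2M)$ layers.

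**A2.** The rows of $X^{(1)},\dots,X^{(M)}$ are independent and uniform on the unit sphere of $\mathbb R^K$.

**A3.** Each $B^{(l)}$ lies in the set $\mathcal B$ of symmetric $K\times K$ matrices with singular values in $[\kappa,1]$.

**A4.** $K^{12}\le n$ and $L\le n/(K+\log n)$.

For independent uniform unit vectors $x,y$, set
$$\mu=\mathbb E|x^Ty|,\qquad p=\rho\mu,\qquad d=np,\qquad \theta=d^4L/K^2 .$$
Here $2/(\pi K)\le\mu^2\le1/K$. In each layer, the expected degree lies between $\kappa(n-1)p$ and $d$.

### B. Clustering with signs

For $l<l'$, an *$(l,l')$-cycle* consists of an unordered pair $\{i,j\}$ and an ordered pair $(a,b)$, with all four nodes distinct. Its *value* is
$$A^{(l)}(i,a)\,A^{(l)}(a,j)\,A^{(l')}(j,b)\,A^{(l')}(b,i).$$
Each layer supplies two consecutive edges. The loading matrices therefore enter the mean through their squares, and their positive and negative eigenvalues cannot cancel.

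Give each cycle an independent uniform mark $r\in\{1,2\}$. Let $S_r(l,l')=S_r(l',l)$ be the sum of the values of the $(l,l')$-cycles with mark $r$, and let $S_r(l,l)=0$. Put
$$\beta=\frac{n(n-1)(n-2)(n-3)\rho^4}{4K^3}\asymp \frac{d^4}{K}.$$

**Lemma 1.** *For $l\ne l'$, the mean $\mathbb ES_r(l,l')$ lies in $[\kappa^4\beta,\beta]$ if $s(l)=s(l')$, and is zero otherwise. The family $\{S_r(l,l'):l<l',\ r=1,2\}$ is within total variation distance $C(1+dL)^8/n$ of an independent family with the same means. Each member of the latter is a difference of two independent Poisson variables with means at most $Cd^4$.*

Step 2 below uses a relaxation of the kind studied by Guédon and Vershynin [6].

> **Algorithm 1. Between-layer clustering with signs**
>
> **Input:** $\mathbf A$, $M$, $K$, $\rho$, $\kappa$. **Output:** $\hat s$.
>
> 1. Compute $S_1$ and $S_2$.
> 2. Find $\hat Z$ maximizing $\langle S_1-\frac12\kappa^4\beta\,1_L1_L^T,Z\rangle$ over positive semidefinite $Z$ with unit diagonal and nonnegative entries.
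> 3. Cluster the rows of $\hat Z$ by a constant-factor approximation to $M$-means, obtaining $\tilde s$.
> 4. Set $\hat s(l)=\arg\max_m\sum_{l':\,\tilde s(l')=m}S_2(l,l')$.

### C. Clustering without signs

Let $F(X,B)$ have zero diagonal and off-diagonal entries $\sqrt K|x_i^TBx_j|$. The conditional mean of $|A^{(l)}|$ is $\rho K^{-1/2}F_l$, where $F_l=F(X^{(s(l))},B^{(l)})$. Define
$$\|F\|_*=n^{-2}\sum_{i\ne j}|F(i,j)|,\qquad \Delta(X,Y)=n^{-1}\sum_i\min_\pm\|x_i\pm y_i\|.$$
Let $\mathcal G$ be the set of $n\times K$ matrices with unit rows and $\|X\|\le2\sqrt{n/K}$.

The matrices $F_l$ need not have low rank. We show instead that an approximation to $F_l$ confines the latent positions to a list of size $ne^{O(K^2)}$.

**Lemma 2.** *Let $n\ge CK$. There are a set $\mathcal X\subset\mathcal G$ with $\mathbb P(X^{(m)}\notin\mathcal X)\le Ce^{-cn/K}$ and a constant $C_1\ge1$ with the following property. For every matrix $F$ and every $\epsilon\in[CK/n,1]$, there is a list $\mathcal L_\epsilon(F)\subset\mathcal X$ of size at most $n(5/\epsilon)^{CK^2}$ such that*
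$$X\in\mathcal X,\ \ B\in\mathcal B,\ \ \|F(X,B)-F\|_*\le\epsilon\quad\Longrightarrow\quad\min_{Y\in\mathcal L_\epsilon(F)}\Delta(X,Y)\le C_1\epsilon .$$

Call $F,F'$ *$\epsilon$-linked* if $\|F-F(Y,B)\|_*\le\epsilon$ and $\|F'-F(Y,B')\|_*\le\epsilon$ for some $Y\in\mathcal X$ and $B,B'\in\mathcal B$.

**Lemma 3.** *Let $n\ge CK^2$ and $\epsilon_0=(245\,C_1^2)^{-1}$, and let $X,X'$ be independent matrices as in A2. The probability that $X,X'\in\mathcal X$ and that $F(X,B)$, $F(X',B')$ are $\epsilon_0$-linked for some $B,B'\in\mathcal B$ is at most $Ce^{-cn}$.*

We use the minimum distance principle of Yatracos [19]. Given data $y$ and a finite set $\mathcal Q$ of candidate mean vectors, to *select* is to minimize $\|y-q\|_{\mathcal Q}$ over $q\in\mathcal Q$, where
$$\|z\|_{\mathcal Q}=\max_{q',q''\in\mathcal Q}|\langle\operatorname{sign}(q'-q''),z\rangle|.$$
A candidate matrix $F$ represents the mean vector $(\rho K^{-1/2}F(i,j))_{i<j}$.

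Let $\mathcal B_\epsilon\subset\mathcal B$ and $\mathcal X_\epsilon\subset\mathcal X$ be $\epsilon$-nets for $\|\cdot\|$ and $\Delta$. Since $\Delta(X,Y)\le n^{-1/2}\|X-Y\|_F$, the volume bound gives nets of sizes at most $(3/\epsilon)^{K^2}$ and $(3/\epsilon)^{nK}$.

> **Algorithm 2. Between-layer clustering without signs**
>
> **Input:** $|\mathbf A|$, $M$, $K$, $\rho$, $\kappa$, a small constant $\epsilon$. **Output:** $\hat s$.
>
> 1. For each $l$, use the layers $l'\ne l$ to select $(\tilde F_{l,l'})_{l'\ne l}$ among all collections $(F(Y^{(t(l'))},B_{l'}))_{l'\ne l}$ with $Y^{(1)},\dots,Y^{(M)}\in\mathcal X_\epsilon$, $B_{l'}\in\mathcal B_\epsilon$ and $t:[L]\to[M]$.
> 2. Use layer $l$ to select $\hat F_l$ among all $F(Y,B)$ with $B\in\mathcal B_\epsilon$ and $Y\in\bigcup_{l'\ne l}\mathcal L_{\sqrt\epsilon}(\tilde F_{l,l'})$.
> 3. Put $l,l'$ in the same group if $\hat F_l,\hat F_{l'}$ are $(\epsilon_0/2)$-linked.
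>
> If a candidate set is empty, or Step 3 does not define $M$ groups, return an arbitrary $\hat s$.

## III. Theoretical analysis

### A. Error measures

As in [14], the between-layer clustering error is
$$R_{BL}=L^{-1}\min_{\pi}\#\{l:\hat s(l)\ne\pi(s(l))\},$$
where $\pi$ runs over permutations of $[M]$. Let $\mathcal R_\pm=\inf_{\hat s}\sup\mathbb ER_{BL}$. The supremum is over $s$ and $B^{(1)},\dots,B^{(L)}$ obeying A1 and A3, and the infimum is over possibly randomized estimators based on $\mathbf A$. The expectation includes the latent positions. Define $\mathcal R_{\rm abs}$ in the same way for estimators based on $|\mathbf A|$.

Let $U^{(m)}\in\mathcal O_{n,K}$ span the columns of $X^{(m)}$. We measure subspace errors by $\|\sin\Theta(\hat U,U)\|_F^2=K-\|\hat U^TU\|_F^2$.

### B. The accuracy of the between-layer clustering

**Theorem 1.** *Under A1–A3, Algorithm 1 satisfies*
$$\mathbb ER_{BL}\le Ce^{-c\theta}+\frac{C(1+dL)^8}{n},\qquad \mathbb P(R_{BL}\ne0)\le CLe^{-c\theta}+\frac{C(1+dL)^8}{n}.$$

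**Theorem 2.** *Let A1–A3 hold. There are constants $\epsilon$ and $C_0$ such that, if*
$$dL\ge C_0K,\qquad n\ge C_0K^2,\qquad nd\ge C_0\big(K^2+\log(nL)\big), \tag{3}$$
*then Algorithm 2 satisfies $\mathbb P(R_{BL}\ne0)\le Ce^{-cnd}+Ce^{-cn/K}$.*

### C. Lower bounds for the between-layer clustering

Let $D$ be a diagonal matrix with entries $\pm1$ and trace $0$ or $1$. Let $\nu$ be the law of $ODO^T$, where $O$ is a Haar orthogonal matrix. It is supported on symmetric orthogonal matrices, and hence on $\mathcal B$.

Put $\sigma=1$ when signs are observed and $\sigma=0$ otherwise. Let $\mathbb Q$ be the law of a layer with independent edges of probability $p$, carrying independent fair signs if $\sigma=1$. Let $\mathbb P_B$ be the law of $\ell$ layers with loadings $B=(B_1,\dots,B_\ell)$ and a common latent matrix, drawn as in A2 and conditioned to lie in $\mathcal G$.

**Lemma 4.** *If $n\ge C$, $K^{12}\le n$ and $d\ell\le cK$, then*
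$$\mathbb E_{B\sim\nu^{\otimes\ell}}\,\mathrm{KL}(\mathbb P_B\,\|\,\mathbb Q^{\otimes\ell})\le C\big(1+\sigma\,d^4\ell^2/K^2\big).$$

**Theorem 3.** *Let A1–A3 hold, $n\ge C$ and $K^{12}\le n$. There is a constant $c_0$ such that, if $dL\le c_0K$, then*
$$\mathcal R_\pm\ge c\,e^{-C\theta},\qquad \mathcal R_{\rm abs}\ge c .$$
*Both bounds hold even for estimators that know all the matrices $B^{(l)}$.*

**Corollary 1.** *Let A1–A4 hold, let $n\to\infty$, and let $d_\pm,d_{\rm abs}$ be given by (2).*

1. *If $d\ge Cd_{\rm abs}$, clustering from $|\mathbf A|$ can be made perfect with probability tending to one. If $d\le cd_{\rm abs}$, then $\liminf\mathcal R_{\rm abs}>0$.*
2. *If $d/d_\pm\to\infty$, then $\mathcal R_\pm\to0$. If $d\le cd_\pm$, then $\liminf\mathcal R_\pm>0$.*
3. *If $d\le cd_{\rm abs}$ and $n$ is large, then $ce^{-C\theta}\le\mathcal R_\pm\le Ce^{-c\theta}+Cn^{-1/3}$.*

**Remark 1. Comparison with the results of Pensky.** For fixed $K$, [14] requires $d/\log n\to\infty$, and [15] requires $d\sqrt L$ to exceed a power of $\log n$. Under A1–A4, these conditions can be weakened to $dL\ge C$, and no further. Algorithm 2 takes exponential time, however. For fixed $K$ and large $L$, the polynomial-time method of [15] tolerates sparser layers than Algorithm 1, whose advantage lies in its dependence on $K$.

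**Remark 2. Scope of the lower bounds.** Theorem 3 concerns the worst case over the loading matrices, and particular loadings may be easier. The exponent 12 comes from an approximation in Lemma 7. We do not claim that it is optimal.

### D. The subspace fitting errors

**Theorem 4.** *Let A1–A3 hold and $n\ge CK^2$. For every $s$ and $B^{(1)},\dots,B^{(L)}$, every $m$, and every estimator $\hat U\in\mathcal O_{n,K}$ based on $\mathbf A$ and these parameters,*
$$\mathbb E\|\sin\Theta(\hat U,U^{(m)})\|_F^2\ge K-C(1+dL).$$

**Remark 3. Clustering without estimation.** Take $L=4M$ and $d=K^{3/4}$, with $K\to\infty$ and $K^{12}\le n$. Algorithm 1 clusters all layers correctly with probability tending to one. Without signs, no procedure is uniformly consistent. Even with signs and known groups, every subspace estimator has squared error $(1-o(1))K$, asymptotically the largest possible value.

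## Appendix. Proofs

We use three standard facts.

**(F1)** For a uniform unit vector $x$, one has $\mathbb Exx^T=I/K$ and $\mathbb Ee^{v^Tx}\le e^{\|v\|^2/(2K)}$. For a standard normal $g\in\mathbb R^K$, one has $\mu\,\mathbb E\|g\|=\sqrt{2/\pi}$ and $K-1\le(\mathbb E\|g\|)^2\le K$. Thus, for $B\in\mathcal B$, the variable $u=x^TBy/\mu$ satisfies $u^2\le\pi K/2$ and $\mathbb E(u^8\mid x)\le C$. Also, $(1-p)^{-1}\le4$.

**(F2)** If $n\ge CK$, all singular values of $X^{(m)}$ lie in $[\frac12\sqrt{n/K},2\sqrt{n/K}]$ with probability at least $1-2e^{-cn}$ [18, Theorem 4.6.1].

**(F3)** A signed entry with parameter $pu$ has likelihood ratio $2u_+$, $2u_-$, $(1-p|u|)/(1-p)$ at $1,-1,0$ with respect to an entry of $\mathbb Q$. For an unsigned entry, the ratio at $1$ is $|u|$. Put $w=|u|-1$ and $w'=|u'|-1$. Direct summation shows that the product of the ratios for $u$ and $u'$ has $\mathbb Q$-mean
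$$1+\sigma p\,uu'+\frac p{1-p}\,ww'. \tag{4}$$

### A. Proofs of Lemmas 1–4

**Proof of Lemma 1.** If $s(l)=s(l')$, the mean value of a cycle is
$$\rho^4K^{-4}\operatorname{tr}\big[(B^{(l)})^2(B^{(l')})^2\big]\in[\kappa^4\rho^4K^{-3},\ \rho^4K^{-3}].$$
Otherwise the two layers are independent, and the mean contains the factor $\mathbb E\,x_i^T(B^{(l)})^2x_j=0$. There are $n(n-1)(n-2)(n-3)/2$ cycles, which proves the first claim.

Let $I_\alpha$ indicate that a given cycle has a given mark and a given nonzero value. Write $\alpha\sim\alpha'$ if the cycles share a node. Then $I_\alpha$ is independent of $\{I_{\alpha'}:\alpha'\not\sim\alpha\}$. By [2, Theorem 2], the family $(I_\alpha)$ is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where
$$b_1=\sum_{\alpha\sim\alpha'}\mathbb EI_\alpha\,\mathbb EI_{\alpha'},\qquad b_2=\sum_{\alpha\sim\alpha',\ \alpha\ne\alpha'}\mathbb EI_\alpha I_{\alpha'}.$$

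By (F1) and Hölder's inequality, any $e\le8$ distinct edges are all present with probability at most $Cp^e$. Here edges in different layers count as distinct. This bounds the Poisson means in the lemma by $Cd^4$, and gives $b_1\le Cn^7L^4p^8$.

Distinct indicators of the same cycle have product zero. Two distinct cycles sharing a node form a connected multigraph with $v$ nodes and $e$ edges, where $v+1\le e\le8$. Each of the finitely many shapes contributes at most $Cn^vL^ep^e\le C(dL)^e/n$ to $b_2$. ∎

**Proof of Lemma 2.** Every $X\in\mathcal G$ satisfies
$$\frac{\sqrt K}{n}\sum_j|x_j^Tv|\le2\|v\|\qquad\text{for all }v. \tag{5}$$
Changing the signs of rows preserves both $F$ and $\mathcal G$. Hence, for $X,Y\in\mathcal G$ and $B,B'\in\mathcal B$,
$$\|F(X,B)\|_*\le2,\qquad\|F(X,B)-F(Y,B')\|_*\le4\Delta(X,Y)+2\|B-B'\|. \tag{6}$$

*The set $\mathcal X$.* We use a small-ball form of the stability of phase retrieval (compare [5]). Choose an absolute constant $t_0>0$ such that every slab $\{x:\sqrt K|x^Tv|\le t_0\}$, $\|v\|=1$, has uniform measure at most $1/8$. Fix $\lfloor n/k\rfloor$ disjoint blocks $J\subset[n]$ of size $k=\lceil CK\rceil$. Call $J$ *stable* for $X$ if no such slab contains more than a quarter of the points $x_i$, $i\in J$.

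Slabs have VC dimension $O(K)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{K/k})$ [18, Theorem 8.3.23]. For large $C$, each block is stable with probability at least $3/4$. Let $\mathcal X$ consist of those $X\in\mathcal G$ for which at least half of the blocks are stable. Hoeffding's inequality and (F2) give the probability bound.

Since $\big||a|-|b|\big|=\min_\pm|a\pm b|$, and at least half of a stable block lies outside any two slabs, a stable block satisfies
$$\frac{\sqrt K}{k}\sum_{i\in J}\big||x_i^Tv|-|x_i^Tv'|\big|\ge\frac{t_0}2\min_\pm\|v\pm v'\|\qquad\text{for all }v,v'. \tag{7}$$

*The list.* Consider those $X\in\mathcal X$ with $\|F(X,B)-F\|_*\le\epsilon$ for some $B\in\mathcal B$, and fix one such $B$ for each. Stable blocks cover at least $n/4$ rows, so we can fix a stable $J$ with
$$\frac1{kn}\sum_{i\in J,\ j\notin J}|F(X,B)(i,j)-F(i,j)|\le4\epsilon .$$
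The matrix $X(J,:)B$ lies in the Frobenius ball of radius $\sqrt k$. Partition this ball into at most $(5/\epsilon)^{kK}$ cells of diameter at most $\epsilon\sqrt k$. The *type* of $X$ consists of $J$ and the cell of $X(J,:)B$. Let $\mathcal L_\epsilon(F)$ contain one matrix of each type that occurs.

Suppose that $(X,B)$ and $(Y,B')$ have the same type. Then
$$\frac{\sqrt K}{kn}\sum_{i\in J,\ j\notin J}\big||x_i^TBx_j|-|y_i^TB'y_j|\big|\le8\epsilon .$$
By (5), replacing $y_i^TB'$ with $x_i^TB$ costs at most $2k^{-1}\sum_{i\in J}\|Bx_i-B'y_i\|\le2\epsilon$. Now apply (7) with $v=Bx_j$ and $v'=By_j$. This gives $\Delta(X,Y)\le20\epsilon/(t_0\kappa)+2k/n\le C_1\epsilon$. ∎

**Proof of Lemma 3.** For $Z\in\mathcal X$, put $\mathcal M_\epsilon(Z)=\bigcup_{B\in\mathcal B_\epsilon}\mathcal L_{7\epsilon}(F(Z,B))$. Suppose that $Z',Y\in\mathcal X$ satisfy $\Delta(Z,Z')\le\epsilon$ and $\|F(Z',B)-F(Y,B')\|_*\le\epsilon$ for some $B,B'\in\mathcal B$. By (6) and Lemma 2, $Y$ is then within $7C_1\epsilon$ of $\mathcal M_\epsilon(Z)$.

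On the event in the lemma, let $Y$ be the linking matrix, and apply this observation twice. First, $Y$ is within $\epsilon_1=7C_1\epsilon_0$ of some $Z\in\mathcal M_{\epsilon_0}(X)$. Second, $X'$ is within $7C_1\epsilon_1=1/5$ of $\mathcal M_{\epsilon_1}(Z)$. Thus $X'$ is within $1/5$ of a set of at most $n^2e^{CK^2}$ matrices that depends only on $X$.

For a fixed unit vector $z$, the variable $\min_\pm\|x_i'\pm z\|$ is at most $\sqrt2$ and has second moment $2-2\mu\ge2-\sqrt2$. Its mean therefore exceeds $2/5$. By Hoeffding's inequality and a union bound, the event has probability at most $n^2e^{CK^2-cn}$, which suffices. ∎

**Proof of Lemma 4.** We use Lemmas 6–8 of Appendix D. Fix symmetric orthogonal $B_1,\dots,B_\ell$. Define
$$u_l(x,y)=x^TB_ly/\mu,\qquad w_l=|u_l|-1 .$$
Both kernels have mean zero in each argument. For pairs of unit vectors $\xi=(x,x')$ and $\eta=(y,y')$, put
$$h_l(\xi,\eta)=d\Big[\sigma\,u_l(x,y)u_l(x',y')+\frac{w_l(x,y)w_l(x',y')}{1-p}\Big],\qquad h=\sum_{l\le\ell}h_l .$$
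Let $T_l$ and $T$ be the integral operators with kernels $h_l$ and $h$ under the uniform measure.

Let $X,X'$ be independent matrices as in A2, without conditioning. Put $\xi_i=(x_i,x_i')$ and $G=\{X,X'\in\mathcal G\}$. For a kernel $f$, write $\Phi_f=n^{-1}\sum_{i<j}f(\xi_i,\xi_j)$. By Jensen's inequality, (F2) and (4),
$$\exp\mathrm{KL}(\mathbb P_B\|\mathbb Q^{\otimes\ell})\le\mathbb E_{\mathbb Q^{\otimes \ell}}\Big(\frac{d\mathbb P_B}{d\mathbb Q^{\otimes\ell}}\Big)^2\le4\,\mathbb E\Big[1_G\prod_l\prod_{i<j}\Big(1+\frac{h_l(\xi_i,\xi_j)}n\Big)\Big].$$

All factors are nonnegative, and $1+z\le\exp(z-z^2/2+z^3/3)$ for $z\ge-1$. Since $|h_l|\le CdK$ and $d\ell\le K$, the cubic terms total at most $CK^6/n$. The right side is thus at most $C\,\mathbb E[1_Ge^{\Phi_h-V}]$, where
$$V=\frac1{2n^2}\sum_l\sum_{i<j}h_l(\xi_i,\xi_j)^2\ge0,\qquad\mathbb EV=\frac14\sum_l\operatorname{tr}T_l^2+O(K^2/n).$$

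Changing one $\xi_i$ changes $V$ by at most $CK^4/n$. The bounded differences inequality gives $\mathbb P(V<\mathbb EV-1)\le e^{-cn/K^8}\le e^{-cn^{1/3}}$. By Cauchy–Schwarz and Lemma 6,
$$\mathbb E[1_Ge^{\Phi_h-V}]\le e^{1-\mathbb EV}\,\mathbb E[1_Ge^{\Phi_h}]+e^{CK^2-cn^{1/3}} .$$
The last term is at most one for large $n$.

Apply Lemma 7 to the first term. The diagonal part of $\frac14\operatorname{tr}T^2$ cancels against $\mathbb EV$. Since $\|T\|\le1/2$, the terms with $k\ge4$ total at most $\frac14\operatorname{tr}T^4$. All remaining traces are nonnegative by Lemma 8, so
$$\mathrm{KL}(\mathbb P_B\|\mathbb Q^{\otimes\ell})\le C+\sum_{l\ne l'}\operatorname{tr}(T_lT_{l'})+\operatorname{tr}T^3+\operatorname{tr}T^4. \tag{8}$$

It remains to average over $B$. Write $B_l=(\operatorname{tr}D/K)I+B_l^0$. The orthogonal group acts irreducibly on traceless symmetric matrices, a space of dimension at least $K^2/2$. Hence $B_l^0$ is centered and its covariance on this space is a multiple of the identity. Since $\|B_l^0\|_F^2\le K$, every fixed orthogonal $H'$ satisfies
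$$\mathbb E\big[\operatorname{tr}(B_lH')\big]^2\le1+\frac{K}{K^2/2}\,\|H'\|_F^2=3 .$$

Consequently, $H=B_{l_1}\cdots B_{l_k}$ has $\mathbb E(\operatorname{tr}H)^2\le3$ whenever some index occurs exactly once. Only two other kinds of words occur in (8). Words of length three with equal indices have $|\operatorname{tr}H|\le1$. There are at most $3\ell^2$ remaining words of length four, and they have $|\operatorname{tr}H|\le K$. By Lemma 8, the mean of (8) is at most
$$C+C\sum_{k=2}^4(d\ell/K)^k+C\sigma(d/K)^4\ell^2K^2 .$$
This proves the lemma. ∎

### B. Proofs of Theorems 1–4

**Proof of Theorem 1.** By Lemma 1, at a cost of $C(1+dL)^8/n$ we may assume that the entries of $S_1,S_2$ above the diagonal are independent Poisson differences. We may also assume that $\theta$ exceeds a large constant.

Let $W$ be a linear combination of at most $N$ centered entries, with coefficients in $[-2,2]$. Then $\log\mathbb Ee^{tW}\le CNd^4t^2$ for $|t|\le1$. Since $\beta\asymp d^4/K$, Chernoff's bound gives
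$$\mathbb P(|W|\ge\epsilon N\beta)\le2\exp(-c\epsilon^2N\theta/L),\qquad0<\epsilon\le1. \tag{9}$$

The matrix $Z^*(l,l')=1\{s(l)=s(l')\}$ is feasible in Step 2, and feasible matrices have entries in $[0,1]$. Grothendieck's inequality gives $|\langle E,Z\rangle|\le2\max_{v,v'\in\{\pm1\}^L}v^TEv'$ for every matrix $E$ and every feasible $Z$ (see [6]). By Lemma 1 and the optimality of $\hat Z$,
$$\tfrac12\kappa^4\beta\|\hat Z-Z^*\|_1\le\langle S_1-\mathbb ES_1,\hat Z-Z^*\rangle\le4\max_{v,v'\in\{\pm1\}^L}v^T(S_1-\mathbb ES_1)v'.$$
Fix a small constant $\epsilon$. By (9) with $N=L^2$, we have $\|\hat Z-Z^*\|_F^2\le C\epsilon L^2$, except with probability at most $2\cdot4^Le^{-c\epsilon^2\theta L}\le2e^{-c'\theta}$.

Replace each row of $\hat Z$ by its center from Step 3. The resulting matrix is also within squared Frobenius distance $C\epsilon L^2$ of $Z^*$. Distinct rows of $Z^*$ are at distance at least $\sqrt{L/M}$. For all but $C\epsilon L$ layers, the center is at less than half this distance from the true row. Such layers exist in every group, and those from different groups have different centers. There are only $M$ centers, so after relabeling $\tilde s$ makes at most $C\epsilon L$ errors.

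Condition on $\tilde s$, which is independent of $S_2$. In Step 4, the sum for $m=s(l)$ has mean at least $\kappa^4\beta L(1/(4M)-C\epsilon)$. Every other sum has mean at most $C\epsilon\beta L$. For small $\epsilon$, (9) with $N=L$ shows that layer $l$ is misclassified with probability at most $Ce^{-c\theta}$. Averaging and summing over $l$ give the two claims. ∎

**Proof of Theorem 2.** By Lemmas 2 and 3, except with probability $Ce^{-cn/K}$, all $X^{(m)}$ lie in $\mathcal X$ and no $F_l,F_{l'}$ from different groups are $\epsilon_0$-linked. Condition on such latent positions.

The $\ell_1$ distance between two mean vectors of a layer is $\frac12n^2\rho K^{-1/2}\asymp nd$ times the $\|\cdot\|_*$ distance between their matrices. By (6), each true mean vector has $\ell_1$ norm at most $Cnd$.

In Step 1, the logarithm of the number of candidates is at most $C\log(3/\epsilon)(nK+LK^2)$. By (3), this is a small multiple of $\epsilon^2ndL$ once $C_0$ is large enough in terms of $\epsilon$. Lemma 5 and (6) give
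$$\sum_{l'\ne l}\|\tilde F_{l,l'}-F_{l'}\|_*\le C\epsilon L,$$
except with probability $2e^{-c\epsilon^2ndL}$.

The group of $l$ contains at least $L/(4M)$ other layers. One of them therefore has error at most $C\epsilon\le\sqrt\epsilon$. By Lemma 2, the union of lists in Step 2 contains a matrix within $C_1\sqrt\epsilon$ of $X^{(s(l))}$.

The candidates in Step 2 are independent of layer $l$, and there are at most $nL(5/\epsilon)^{CK^2}$ of them. By (3), (6) and Lemma 5,
$$\|\hat F_l-F_l\|_*\le C\sqrt\epsilon,$$
except with probability $2e^{-c\epsilon^2nd}$. Choose $\epsilon$ so that $C\sqrt\epsilon\le\epsilon_0/2$. By (3), a union bound over $l$ only changes the constant in the exponent.

Estimates from group $m$ are now $(\epsilon_0/2)$-linked through $X^{(m)}$. Such a link between estimates from different groups would make $F_l,F_{l'}$ $\epsilon_0$-linked, which has been excluded. ∎

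**Proof of Theorem 3.** By (F2), conditioning all latent matrices to lie in $\mathcal G$ increases any risk by a factor of at most $2^M$. We work in the conditioned model and draw the loadings independently from $\nu$.

*Reduction to one layer.* Assign $\lceil L/(2M)\rceil$ fixed layers to each group. At least $L/4$ layers remain. Give these *free* layers independent uniform labels in $\{1,2\}$. Assumption A1 always holds.

Given $\hat s$, pick a fixed layer $l_0$ of group 1 uniformly at random. Guess that a free layer $l$ has label 1 exactly when $\hat s(l)=\hat s(l_0)$. This guess is right unless $l$ or $l_0$ is misclassified. Its error probability, averaged over free layers, is therefore at most $(4+2M)\mathbb ER_{BL}$. It suffices to bound below the Bayes error for the label of one free layer $l$.

Reveal all loadings and all other labels. Supply additional layers so that groups 1 and 2 each have exactly $L$ layers besides $l$. This can only decrease the Bayes error. Denote these two collections, with their loadings, by $\mathcal H_1,\mathcal H_2$, and put $Y=(B^{(l)},A^{(l)})$, with signs deleted if $\sigma=0$. The other groups are independent of these data and can be discarded.

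*The share of one layer.* Let $Y_1,\dots,Y_{2L}$ be such pairs from a single group. Define
$$\gamma_k=\mathbb E\,\mathrm{KL}\big(\text{law}(Y_k\mid Y_1,\dots,Y_{k-1})\,\|\,\nu\otimes\mathbb Q\big).$$
Then $\gamma_k-\gamma_1$ is the mutual information between $Y_k$ and $(Y_1,\dots,Y_{k-1})$, which is nondecreasing in $k$ by exchangeability. The chain rule and Lemma 4 with $\ell=2L$ give
$$\gamma:=\gamma_{L+1}\le\frac1L\sum_{k\le2L}\gamma_k\le C(1+\sigma\theta).$$

*The Bayes error.* Under a reference law $\mathbb P_0$, let $Y\sim\nu\otimes\mathbb Q$ be independent of $(\mathcal H_1,\mathcal H_2)$, which keep their law. Under label $m$, the data have density $\Lambda_m=\Lambda(Y,\mathcal H_m)$ with respect to $\mathbb P_0$. The function $\Lambda$ is the same for $m=1,2$, and $\mathbb E_0\Lambda_m\log\Lambda_m=\gamma$.

Put $r=\mathbb P_0(\Lambda_1\ge1/2)$. This event has probability at least $1/2$ under label 1. Data processing gives $\gamma\ge\frac12\log(1/r)-\log2$, so $r\ge e^{-2\gamma}/4$. Under $\mathbb P_0$, the variables $\Lambda_1,\Lambda_2$ are conditionally i.i.d. given $Y$. By Jensen's inequality, the Bayes error satisfies
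$$\tfrac12\mathbb E_0\min(\Lambda_1,\Lambda_2)\ge\tfrac14\mathbb P_0(\Lambda_1\ge\tfrac12,\ \Lambda_2\ge\tfrac12)\ge\tfrac14r^2\ge e^{-4\gamma}/64 .$$
Taking $\sigma=1$ and $\sigma=0$ proves the two bounds. ∎

**Proof of Theorem 4.** Write $X=X^{(m)}$. The mutual information between $X$ and $\mathbf A$ is at most the mean KL divergence of the law of $\mathbf A$, given all latent matrices, from $\mathbb Q^{\otimes L}$. Bound the divergence of each entry by its $\chi^2$ divergence. By (4) and (F1), the mutual information is at most $CndL$.

For fixed $U\in\mathcal O_{n,K}$ and $\Gamma\in\mathbb R^{K\times K}$, (F1) gives $\mathbb E\exp\langle\Gamma,\sqrt KU^TX\rangle\le\exp(\|\Gamma\|_F^2/2)$. Averaging over $\Gamma$ with independent $N(0,1/2)$ entries yields
$$\mathbb E\exp\big(K\|U^TX\|_F^2/4\big)\le2^{K^2/2}.$$
Apply the variational formula for KL to the joint law of $(\hat U,X)$ and the product of its marginals. It gives
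$$\tfrac K4\,\mathbb E\|\hat U^TX\|_F^2\le CndL+K^2 .$$
On the event in (F2), $\|\hat U^TU^{(m)}\|_F^2\le(4K/n)\|\hat U^TX\|_F^2$. Hence
$$\mathbb E\|\hat U^TU^{(m)}\|_F^2\le CdL+16K^2/n+2Ke^{-cn}\le C(1+dL).\qquad∎$$

### C. Proof of Corollary 1

If $dL\ge C_0K$, then A4 gives $nd\ge C_0K(K+\log n)\ge C_0(K^2+\log(nL))$. So Theorem 2 applies for large $n$, and its failure probability tends to zero. It also applies to signed data, since signs can be discarded.

If $dL<C_0K$, then $(1+dL)^8/n\le Cn^{-1/3}$. Theorem 1 gives $\mathcal R_\pm\le Ce^{-c\theta}+Cn^{-1/3}$.

Since $d/d_\pm=\max\{\theta^{1/4},dL/K\}$, these two cases prove all the upper bounds. The lower bounds follow from Theorem 3. ∎

### D. Proofs of supplementary statements

**Lemma 5.** *Let $y$ have independent Bernoulli coordinates with mean vector $q$, where $\|q\|_1\le N$. Let $\hat q$ be selected from a fixed finite set $\mathcal Q$. For $0<\epsilon\le1$, with probability at least $1-2|\mathcal Q|^2e^{-c\epsilon^2N}$,*
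$$\|\hat q-q\|_1\le3\min_{q'\in\mathcal Q}\|q'-q\|_1+2\epsilon N .$$

**Proof.** Bernstein's inequality gives $\|y-q\|_{\mathcal Q}\le\epsilon N$ with the stated probability. For $q'\in\mathcal Q$, we then have
$$\|\hat q-q'\|_1=\|\hat q-q'\|_{\mathcal Q}\le2\|y-q'\|_{\mathcal Q}\le2\epsilon N+2\|q-q'\|_1 .$$
The triangle inequality finishes the proof. ∎

The remaining lemmas use the assumptions of Lemma 4 and the notation of its proof. The first is a rough bound that holds all the way up to $d\ell=cK$.

**Lemma 6.** *For $0\le t\le2$, one has $\mathbb E[1_Ge^{t\Phi_h}]\le e^{CK^2}$. The same holds if node 1 is omitted from the sum $\Phi_h$ and from the matrices defining $G$, with all normalizations unchanged.*

**Proof.** The argument applies to any subset of the nodes. By convexity of the exponential, it suffices to bound
$$\mathbb E\Big[1_G\exp\Big(\frac an\sum_{i<j}k(x_i,x_j)k(x_i',x_j')\Big)\Big],\qquad0\le a\le16d\ell,$$
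where $k$ is $u_l$ or $w_l$. Thus $\mu k$ is the centered version of $\phi(x^TB_ly)$, with $\phi(z)=z$ or $\phi(z)=|z|$.

The sum over $i<j$ is twice the average, over subsets $I$ of the nodes, of the sum over $i\in I$, $j\notin I$. By convexity again, we may fix $I$ and replace $a$ by $2a$. Condition on $(x_i)_{i\in I}$ and $(x_j')_{j\notin I}$. On $G$, both of these submatrices have norm at most $2\sqrt{n/K}$. Retain only these two restrictions from $G$.

Represent the remaining variables as $B_lx_j=g_j/\|g_j\|$ for $j\notin I$ and $B_lx_i'=g_i/\|g_i\|$ for $i\in I$, with independent standard normal vectors. Put $\bar\phi=\phi-\mathbb E\phi(N(0,1))$. By homogeneity and (F1), averaging $\bar\phi(x_i^Tg_j)$ over $\|g_j\|$ gives $\sqrt{2/\pi}\,k(x_i,x_j)$, and likewise for the primed factor. Jensen's inequality bounds our expectation by
$$\mathbb E\exp\Big(\frac{\pi a}n\sum_{i\in I,\ j\notin I}\bar\phi(x_i^Tg_j)\,\bar\phi(x_j'^Tg_i)\Big).$$

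The Maurey–Pisier inequality [17, Theorem 2.2] states that
$$\mathbb Ee^{f(g)-\mathbb Ef(g)}\le\mathbb Ee^{(\pi/2)\nabla f(g)^T\tilde g}$$
for Lipschitz $f$ and independent standard normal vectors $g,\tilde g$. Apply it first to $(g_j)_{j\notin I}$ and then to $(g_i)_{i\in I}$. The exponent has conditional mean zero each time. We obtain the bound
$$\mathbb E\exp\Big(b\sum_{i\in I,\ j\notin I}\varepsilon_{ij}(x_i^T\tilde g_j)(x_j'^T\tilde g_i)\Big),\qquad b=\frac{\pi^3a}{4n},$$
where the signs $\varepsilon_{ij}=\phi'(x_i^Tg_j)\phi'(x_j'^Tg_i)$ are independent of the vectors $\tilde g$.

Given the signs, the sum is a bilinear form in two independent standard normal vectors. Its matrix $\Gamma$ has blocks $\varepsilon_{ij}x_ix_j'^T$, so $\|\Gamma\|_F\le n$. By Cauchy–Schwarz,
$$\Big|\sum_{i,j}\varepsilon_{ij}(x_i^Tv_j)(x_j'^Tv_i)\Big|\le\Big(\sum_{i,j}(x_i^Tv_j)^2\Big)^{1/2}\Big(\sum_{i,j}(x_j'^Tv_i)^2\Big)^{1/2},$$
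so the two norm restrictions give $\|\Gamma\|\le4n/K$. Hence $b\|\Gamma\|\le1/2$ when $d\ell\le cK$. The Gaussian integral then equals
$$\det(I-b^2\Gamma^T\Gamma)^{-1/2}\le e^{b^2\|\Gamma\|_F^2}\le e^{CK^2}.\qquad∎$$

The next lemma sharpens this bound by a leave-one-out (cavity) computation, a device from the theory of spin glasses.

**Lemma 7.** *One has $\|T\|\le1/2$ and*
$$\log\mathbb E[1_Ge^{\Phi_h}]\le C+\sum_{k\ge2}\frac{\operatorname{tr}T^k}{2k}.$$

**Proof.** Lemma 8 gives $\|T\|\le Cd\ell/K\le1/2$. Inner products and norms $\|\cdot\|_2$ below are in $L^2$ of the uniform measure. The kernel $h$ is symmetric and centered in each argument. By (F1),
$$|h|\le CK^2,\qquad\sup_\xi\|h(\xi,\cdot)\|_2\le CK. \tag{10}$$

Fix $t\in[0,1]$ and define the symmetric kernels
$$r(\xi,\eta)=\big\langle(I-tT)^{-1}h(\xi,\cdot),\,h(\eta,\cdot)\big\rangle,\qquad f=h+tr .$$
Then $|r|\le CK^2$ and $f(\xi,\cdot)=(I-tT)^{-1}h(\xi,\cdot)$. So $f$ is centered and also obeys (10). Put
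$$\tau(t)=\mathbb Er(\xi_1,\xi_1)=\operatorname{tr}\big[T^2(I-tT)^{-1}\big]\ge0 .$$

Let $\omega=1_Ge^{t\Phi_h}$ and $Z(t)=\mathbb E\omega$. Let $\omega^-$ be the same weight with node 1 omitted, as in Lemma 6. Define
$$a(\xi)=\frac1n\sum_{j\ge2}f(\xi,\xi_j),\qquad b(\xi)=\frac1n\sum_{j\ge2}h(\xi,\xi_j).$$

*A typical event.* Put $\delta=C_2n^{-1/3}$. Let $\mathcal E$ be the event that $G$ holds and
$$\max\big\{|a(\xi_1)|,|b(\xi_1)|,\|a\|_2,\|b\|_2\big\}\le\delta,\qquad\Big|\frac1n\sum_{j\ge2}r(\xi_j,\xi_j)-\tau(t)\Big|\le1 .$$
For $a(\xi_1)$ and $b(\xi_1)$, use Bernstein's inequality given $\xi_1$. The two norms have means at most $CK/\sqrt n$ and bounded differences $CK/n$. For the last condition, use Hoeffding's inequality. Together with (F2), these give, for large $n$,
$$\mathbb P(\mathcal E^c)\le Ce^{-cn\delta^2/K^2}+Ce^{-cn/K^4}\le Ce^{-cC_2^2n^{1/6}} .$$
Since $K^2\le n^{1/6}$, Lemma 6 and Cauchy–Schwarz show that, for a large constant $C_2$,
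$$\mathbb E[(\omega+\omega^-)1_{\mathcal E^c}]\le e^{-n^{1/6}}. \tag{11}$$

*The leave-one-out identity.* Write $\approx$ for equality up to $C(Z(t)+1)$. Every factor multiplying a weight below is bounded by a power of $n$, so (11) disposes of $\mathcal E^c$. On $\mathcal E$ we have $\omega=\omega^-e^{tb(\xi_1)}$. Exchangeability, Taylor's formula and $n\delta^3\le C$ give
$$\begin{aligned}2\,\mathbb E[\omega\Phi_f]&=n\,\mathbb E[\omega\,a(\xi_1)]\approx n\,\mathbb E\big[\omega^-a(\xi_1)(1+tb(\xi_1))\big]\\&=tn\,\mathbb E[\omega^-\langle a,b\rangle]\approx tn\,\mathbb E[\omega\langle a,b\rangle].\end{aligned}$$
The second equality integrates out $\xi_1$, on which $\omega^-$ and the functions $a,b$ do not depend.

Next,
$$n\langle a,b\rangle=\frac1n\sum_{j\ge2}r(\xi_j,\xi_j)+2\Phi_r-2\langle f(\xi_1,\cdot),b\rangle .$$
On $\mathcal E$ this equals $\tau(t)+2\Phi_r+O(1)$, because $K\delta\le C$. Since $\Phi_h=\Phi_f-t\Phi_r$, we conclude that
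$$Z'(t)=\mathbb E[\omega\Phi_h]\le\big(\tfrac12t\,\tau(t)+C\big)(Z(t)+1).$$
Integrate this bound on the derivative of $\log(Z+1)$. The claim follows from $Z(0)\le1$ and $\int_0^1\frac12t\,\tau(t)\,dt=\sum_{k\ge2}\operatorname{tr}T^k/(2k)$. ∎

**Lemma 8.** *One has $\|T_l\|\le Cd/K$. For $H=B_{l_1}\cdots B_{l_k}$,*
$$0\le\operatorname{tr}(T_{l_1}\cdots T_{l_k})\le C\Big(\frac dK\Big)^k\times\begin{cases}1+(\operatorname{tr}H)^2,&k=2,3,\\1+\sigma(\operatorname{tr}H)^2,&k=4.\end{cases}$$

**Proof.** Let $\mathsf U_l,\mathsf W_l$ be the operators with kernels $u_l,w_l$. The first kernel is odd in each argument and the second is even, so mixed products vanish. Therefore
$$\operatorname{tr}(T_{l_1}\cdots T_{l_k})=d^k\big[\sigma\,\alpha_k^2+(1-p)^{-k}\zeta_k^2\big],$$
where $\alpha_k=\operatorname{tr}(\mathsf U_{l_1}\cdots\mathsf U_{l_k})$ and $\zeta_k=\operatorname{tr}(\mathsf W_{l_1}\cdots\mathsf W_{l_k})$. By (F1), $\alpha_k=(K\mu)^{-k}\operatorname{tr}H$ and $\|\mathsf U_l\|^2=(K\mu)^{-2}\le\pi/(2K)$. It remains to treat $\mathsf W_l$ and $\zeta_k$.

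Let $\mathsf C$ have kernel $|x^Ty|/\mu-1$, and let $\mathsf R_Hf(x)=f(H^Tx)$. These operators commute, and $\mathsf W_l=\mathsf C\mathsf R_{B_l}$. Hence $\zeta_k=\operatorname{tr}(\mathsf C^k\mathsf R_H)$. Also, $\operatorname{tr}\mathsf C^2=(K\mu^2)^{-1}-1\le1$.

The operator $\mathsf C$ annihilates constants and odd functions. By the classical formula for the cosine transform [12, Section 3.4], it acts on spherical harmonics of degree $2j\ge2$ as multiplication by
$$\lambda_{2j}=(-1)^{j-1}\frac{1\cdot3\cdots(2j-3)}{(K+1)(K+3)\cdots(K+2j-1)} .$$
Thus $\lambda_2=1/(K+1)$, and $|\lambda_{2j}|\le K^{-2}$ for $j\ge2$. In particular, $\|\mathsf W_l\|\le1/K$, which gives the bound on $\|T_l\|$.

*Case $k=4$.* Here $|\zeta_4|\le\|\mathsf C\|^2\operatorname{tr}\mathsf C^2\le K^{-2}$.

*Case $k=3$.* Harmonics of degree two correspond to traceless symmetric matrices. On them, $\mathsf R_H$ has trace $\frac12[(\operatorname{tr}H)^2+\operatorname{tr}(H^2)]-1$. Higher degrees contribute at most $K^{-2}\operatorname{tr}\mathsf C^2$ to $|\zeta_3|$. Since $|\operatorname{tr}H|\le K$, we get $|\zeta_3|\le CK^{-2}(1+|\operatorname{tr}H|)$.

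*Case $k=2$.* Put $z=x^THx$ for a uniform unit vector $x$. The formula for the mean absolute product of two correlated normal variables gives
$$\zeta_2=\mathbb E\Big[\frac{2}{\pi K\mu^2}\big(\sqrt{1-z^2}+z\arcsin z\big)-1\Big].$$
By (F1), the prefactor lies in $[1-1/K,1]$. The expression in parentheses lies in $[1,1+z^2]$. Finally,
$$\mathbb Ez^2=\frac{(\operatorname{tr}H)^2+\operatorname{tr}(H^2)+K}{K(K+2)},$$
so $|\zeta_2|\le CK^{-1}(1+|\operatorname{tr}H|)$. Squaring the three bounds proves the lemma. ∎
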